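# Smooth odd sigmoids that add neurons and layers at minimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spline activation functions of López-Ureña let a neural network grow without changing its outputs. Those of class $C^{d-1}$ split a neuron into $d+1$ neurons and use $d$ neurons per coordinate in an inserted layer. For every $d$, we construct an odd spline sigmoid of the same smoothness for which these numbers are 3 and 1. One of the three new neurons keeps the slope of the old one. No odd sigmoid of class $C^2$ achieves 2 and 1, whatever the weights and biases.

The lower bound comes from a theorem on refinement equations with one real dilation $w>1$ and arbitrary real shifts and coefficients. Among the sigmoids that solve such an equation and whose translates reproduce the identity on an interval, the least number of terms is the numerator of the first rational power of $w$. If no power of $w$ is rational, there is no such sigmoid.

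## 1. Introduction

The training of a large network can start from a smaller trained one, provided that the enlargement preserves the function already learned. Chen et al. (2016) achieve this by duplicating neurons and using idempotent activation functions, while Wei et al. (2016) let the activation function depend on a parameter. López-Ureña (2024) obtains both widening and deepening from two functional equations of subdivision theory. The first replaces a neuron by $A$ different neurons. The second passes each coordinate through $B$ neurons of a new layer.

For his spline activation function of degree $d$, the costs are $A=d+1$ and $B=d$ (Theorem 10 of that paper). Here we ask how small they can be at a given smoothness.

A *sigmoid* is a continuous, bounded, non-decreasing and non-constant function $\sigma:\mathbb R\to\mathbb R$. It has *order $d$* if it is $C^{d-1}$ and $\sigma^{(d-1)}$ is Lipschitz, like the splines just mentioned. We use broad versions of the two properties.

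**Definition 1.** A function $\sigma$ *splits into $A$ neurons* if
$$\sigma(t)=c+\sum_{l=0}^{A-1}a_l\,\sigma(w_lt+b_l),\qquad\forall t\in\mathbb R,\tag{1}$$
with real parameters, $w_l\ne0$ and $(w_l,b_l)\neq(\pm1,0)$. It is *$w$-refinable with $A$ terms* if all the slopes $w_l$ equal one number $w>1$.

**Definition 2.** A function $\sigma$ *sums the identity with $B$ neurons* if, for some real parameters and some non-empty open interval $I$,
$$t=c+\sum_{l=0}^{B-1}c_l\,\sigma(t+v_l),\qquad\forall t\in I.\tag{2}$$

The restriction on $(w_l,b_l)$ excludes mere duplication. The original definitions have $w=2$, $c=0$, $c_l=1$ and shifts one unit apart. The case $B=1$ means that $\sigma$ has a *linear piece*, that is, an interval where it is affine and non-constant.

As a first example, let $\sigma$ be the odd function equal to $t$ on $[0,\frac13]$, to $\frac12-\frac32(\frac23-t)^2$ on $[\frac13,\frac23]$, and to $\frac12$ afterwards. It has a linear piece, and
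$$\sigma(t)=\sigma\left(t-\tfrac19\right)+\tfrac19\sigma\left(3t+\tfrac43\right)-\tfrac19\sigma\left(3t-\tfrac53\right).$$
Theorem 8 shows that this pattern exists at every order. Theorem 10 shows that it is optimal: **among odd sigmoids of order $d\ge3$, the least value of $A+B$ is 4**, compared with $2d+1$ above.

The difficulty is to exclude a linear piece, however short. Theorem 11 does this in much greater generality. For each $w>1$, it determines the least number of terms of a $w$-refinable sigmoid that sums the identity. That theorem assumes neither symmetry nor positive coefficients.

Relations like (1) are the affine symmetries of Vlačić and Bölcskei (2021). The closest results on refinement equations are global. Non-zero compactly supported refinable functions are never $C^\infty$ on the whole line (Daubechies and Lagarias, 1991; Wang and Xu, 2013), although every dilation allows any finite smoothness (Dai et al., 2007). For refinable splines with integer shifts, some power of the dilation is an integer (Dai et al., 2006). Dubickas and Xu (2010) extended this to piecewise smooth functions with integer shifts and to box splines with real shifts. Theorem 11 needs smoothness on a single interval, allows all real shifts, and applies to any finite combination of translates.

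Section 2 studies the two operations separately. Section 3.1 presents the new activation functions, Section 3.2 proves the general lower bound, and Section 4 lists the remaining questions.

## 2. The cost of growing a neural network

By (1), a neuron with incoming weights $W$, bias $b$ and outgoing weights $V$ can be replaced by the $A$ neurons with parameters $(w_lW,\ w_lb+b_l,\ a_lV)$, after adding $cV$ to the next bias. By (2), a layer of $B\min\{n_0,n_1\}$ neurons can be inserted between layers of widths $n_0$ and $n_1$, preserving the outputs on any prescribed bounded set. These are the constructions in Theorems 3, 5 and 7 of López-Ureña (2024).

To a sigmoid we associate the probability measure $\mu$ proportional to $d\sigma$. It has no atoms. We write $\hat\nu(z)=\int e^{-izx}\,d\nu(x)$.

We will use the Turán–Nazarov inequality (Nazarov, 1994) in the following form. If $f(\tau)$ is a linear combination of at most $A$ functions $e^{iy\tau}$, with $y$ real and $A\geq2$, then for every bounded interval $I$ and every $\eta>0$,
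$$\Big|\Big\{\tau\in I:\ |f(\tau)|<\eta\sup_I|f|\Big\}\Big|\le C\eta^{1/(A-1)}|I|,\tag{3}$$
where $C$ is an absolute constant.

### 2.1. Splitting a neuron into two

The *Bernoulli convolution* with parameter $\lambda\in(0,1)$ is the law of $\sum_{j\ge0}\pm\lambda^j$, with independent fair signs.

**Theorem 3.** No odd sigmoid splits into one neuron. An odd sigmoid splits into two if, and only if, $\mu$ is a rescaled Bernoulli convolution. In that case, it is $\lambda^{-1}$-refinable with two terms.

*Proof.* Conditioning on the first sign gives the two-term equation for a Bernoulli convolution.

Conversely, suppose that (1) holds. By oddness we may take all slopes positive. Then $\mu=\sum_l a_lS_l\mu$, where $\sum_l a_l=1$ and the $S_l$ are increasing affine maps different from the identity. No such map preserves a non-atomic probability measure, because the complement of its fixed points is a disjoint union of infinitely many images of one set. This excludes $A=1$.

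For $A=2$, the same fact gives $a_0a_1\neq0$ and $S_0\ne S_1$. If one coefficient is negative, say $a_1$, we solve for $S_0\mu$ and apply $S_0^{-1}$. In every case,
$$\mu=p\,T_0\mu+q\,T_1\mu,\qquad p,q>0,\quad p+q=1,$$
where $T_l(x)=\lambda_lx+y_l$, $\lambda_l>0$, and neither map is the identity.

The function $\phi=\hat\mu$ is real, and
$$\phi(\xi)=pe^{-iy_0\xi}\phi(\lambda_0\xi)+qe^{-iy_1\xi}\phi(\lambda_1\xi).$$
Taking imaginary parts, dividing by $\xi$ and letting $\xi\to0$, we obtain $py_0+qy_1=0$.

If $y_0=y_1=0$, the characteristic function of $\log|x|$ under $\mu$ shows that $p\lambda_0^{i\tau}+q\lambda_1^{i\tau}=1$ for small $\tau$. Then $\lambda_0=\lambda_1=1$, which is excluded. Hence we can rescale so that $y_0=-q$ and $y_1=p$.

Multiplying by $e^{ip\xi}$ or by $e^{-iq\xi}$ and taking imaginary parts gives
$$\sin(p\xi)\phi(\xi)=p\sin(\xi)\phi(\lambda_0\xi),\qquad \sin(q\xi)\phi(\xi)=q\sin(\xi)\phi(\lambda_1\xi).$$
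Near $0$, put $\Phi=\log\phi$ and $L(\xi)=\log(\sin\xi/\xi)$, and write $D_ag(\xi)=g(a\xi)$. Then
$$(1-D_{\lambda_0})\Phi=(1-D_p)L,\qquad(1-D_{\lambda_1})\Phi=(1-D_q)L.$$
The right-hand sides are negative for small $\xi\neq0$. This excludes $\lambda_l=1$. It also excludes $\lambda_l>1$, which by iteration would give $\Phi(\xi)>\Phi(0)=0$.

The operators commute, so $(1-D_{\lambda_1})(1-D_p)L=(1-D_{\lambda_0})(1-D_q)L$. Since $L(\xi)=-\sum_{k\ge1}\zeta(2k)\xi^{2k}/(k\pi^{2k})$, we get
$$(1-\lambda_1^{2k})(1-p^{2k})=(1-\lambda_0^{2k})(1-q^{2k}),\qquad k\ge1.$$
Letting $k\to\infty$ shows that $\max\{\lambda_1,p\}=\max\{\lambda_0,q\}$. After cancelling that factor, the other two numbers agree as well.

Thus either $p=q$ and $\lambda_0=\lambda_1$, which gives a Bernoulli convolution, or $\lambda_0=p$ and $\lambda_1=q$. In the second case the unique invariant probability measure is uniform on $[-1,1]$. This is a rescaled Bernoulli convolution with $\lambda=\frac12$. ∎

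### 2.2. Splitting a neuron with a prescribed slope

The next result shows why the costs cannot be made constant within the original definitions.

**Theorem 4.** Let $d\geq1$, $w>1$, and let $\sigma$ be a sigmoid with $\sigma^{(d)}\in L^2(\mathbb R)$ in the sense of distributions. If
$$\sum_ic_i\sigma(t+v_i)=c+\sum_{l=0}^{A-1}a_l\sigma(wt+b_l),\qquad\forall t\in\mathbb R,$$
with finite sums and distinct $b_l$, then
$$\sum_l|a_l|\le2^{A-1}w^{1/2-d}\sum_i|c_i|.$$

*Proof.* Put $S=\sum_i|c_i|$ and $Q(\xi)=\sum_la_le^{ib_l\xi}$, and assume $Q\ne0$. The equation gives $S|\hat\mu(w\xi)|\ge|Q(\xi)\hat\mu(\xi)|$. In particular, $S>0$.

A basis of the group generated by the $b_l$ expresses $Q$ as a trigonometric polynomial on a torus, restricted to a dense line. Let $\log M$ be the mean of the logarithm of its modulus on the torus. Akhtari and Vaaler (2019, Theorem 1.2), sharpening Dobrowolski and Smyth (2017), prove that $|a_l|\le\binom{A-1}{l}M$ when the $b_l$ are increasing. Hence $\sum_l|a_l|\le2^{A-1}M$.

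By Weyl's theorem, $\frac1T\int_T^{2T}\log|Q|\to\log M$. The required uniform integrability follows from (3), since $\sup_{[T,2T]}|Q|$ is bounded below for large $T$.

Let $D(T)=\frac1T\int_T^{2T}\log|\hat\mu|$, which is finite for a small $T=T_0$. We have
$$D(wT)\ge D(T)+\frac1T\int_T^{2T}\log|Q|-\log S,$$
so $D(w^nT_0)\ge n\log(M/S)-o(n)$.

On the other hand, $\int\xi^{2d-2}|\hat\mu|^2<\infty$, and Jensen's inequality gives $D(T)\le(\frac12-d)\log T+O(1)$. Therefore $M\le Sw^{1/2-d}$. ∎

**Remark 5.** A $w$-refinable sigmoid of order $d$ has $\sum_l a_l=1$, and its derivative has compact support (Daubechies and Lagarias, 1991). Theorem 4 then gives
$$A\ge1+\left(d-\tfrac12\right)\log_2w.$$
For $w=2$, this means $A\ge d+1$. Thus López-Ureña's count is optimal for that slope, even with arbitrary real shifts. A related count for lattice masks satisfying sum rules appears in Protasov and Zaitseva (2023, Theorem 8.1).

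### 2.3. Inserting a layer

Without a linear piece, reproducing the identity at least doubles the width, even if the weights mix the coordinates.

**Proposition 6.** Let $\sigma\in C^2(\mathbb R)$ have no linear piece. If $W\in\mathbb R^{\bar n\times n}$ and $V\sigma(Wx+b)+c=x$ on a non-empty open subset of $\mathbb R^n$, then $\bar n\ge2n$.

*Proof.* Shrink the open set until each neuron either is constant, or has a non-zero row of $W$ and $\sigma''\ne0$ throughout. Discard the constant neurons.

One differentiation shows that $V$ and $W$ have rank $n$. A second one, in a direction annihilated by no row of $W$, gives $VDW=0$ with $D$ diagonal and invertible. Sylvester's rank inequality yields $2n\le\bar n$. ∎

## 3. Activation functions that split and sum the identity

We first give the explicit family and then prove the general theorem behind its optimality.

### 3.1. Geometric spline activation functions

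Let $U_h$ be the uniform probability density on $[-h/2,h/2]$.

**Definition 7.** For $d\geq1$ and real $w\ge2$, the *geometric spline activation function* is
$$\sigma_{d,w}(t)=\int_0^tf(x)\,dx,\qquad f=U_1*U_{w^{-1}}*\dots*U_{w^{1-d}}.$$

These densities are the partial convolutions of the atomic functions described by Rvachev (1990). Part (c) below is a finite-difference form of their functional-differential equation.

**Theorem 8.** The function $\sigma=\sigma_{d,w}$ has the following properties.

(a) It is an odd sigmoid of order $d$ and a spline of degree $d$.

(b) $\sigma(t)=t$ for $|t|\le\frac12\big(1-\sum_{j=1}^{d-1}w^{-j}\big)$, so it sums the identity with one neuron. For $w\ge3$, this interval contains $[-\frac14,\frac14]$.

(c) It splits into three neurons. With $h=w^{-d}$,
$$\sigma(t)=\sigma(t-h)+h\,\sigma\!\left(wt+\tfrac{w(1-h)}2\right)-h\,\sigma\!\left(wt-\tfrac{w(1+h)}2\right).$$

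*Proof.* The density $f$ is an even, compactly supported spline of degree $d-1$, and its distributional derivative of order $d-1$ is bounded. This gives (a).

The value $f(t)$ is the mass that the convolution of the last $d-1$ factors gives to $[t-\frac12,t+\frac12]$. It equals $1$ on the interval in (b).

For (c), observe that $U_h*f=U_1*\big(wf(w\,\cdot)\big)$, since both sides equal $U_1*U_{w^{-1}}*\dots*U_{w^{-d}}$. Evaluating at $t-h/2$ gives
$$\frac{\sigma(t)-\sigma(t-h)}h=\sigma\!\left(wt+\tfrac{w(1-h)}2\right)-\sigma\!\left(wt-\tfrac{w(1+h)}2\right).\qquad∎$$

**Remark 9.** The small coefficient $h$ is unavoidable. For any splitting with slopes $(1,w,w)$ and $b_1\ne b_2$ of a sigmoid with $\sigma^{(d)}\in L^2$, Theorem 4 gives $|a_1|+|a_2|\le2w^{1/2-d}(1+|a_0|)$. Since $a_0+a_1+a_2=1$, this forces $|a_1|+|a_2|=O(w^{-d})$ as $d\to\infty$.

We now state the matching lower bound. It is proved at the end of Section 3.2.

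**Theorem 10.**

(a) An odd sigmoid splits into two neurons and sums the identity if, and only if, after rescaling its argument and its values,
$$\sigma'=U_1*U_\lambda*\dots*U_{\lambda^{r-1}},\qquad\lambda=2^{-1/r},\quad r\in\{1,2,\dots\}.\tag{4}$$

(b) An odd sigmoid of class $C^2$ that splits into two neurons has no linear piece. In particular, Proposition 6 applies to it.

(c) Among odd sigmoids of order $d$, the least value of $A+B$ is $3$ for $d\le2$ and $4$ for $d\ge3$.

### 3.2. Refinable activation functions with an arbitrary dilation

Let $w>1$. If some positive integer power of $w$ is rational, write the first one as $w^r=\kappa/\kappa'$ in lowest terms and put $\kappa(w)=\kappa$. Otherwise put $\kappa(w)=\infty$.

**Theorem 11.**

(a) Let $\sigma$ be a $w$-refinable sigmoid with $A<\kappa(w)$ terms, and let $\rho$ be a finitely supported complex measure. If $\rho*\mu$ has a $C^\infty$ density on an open interval $J$, then $\rho*\mu$ vanishes on $J$.

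(b) A $w$-refinable sigmoid that sums the identity has at least $\kappa(w)$ terms. In particular, none exists when no power of $w$ is rational.

(c) If $\kappa(w)<\infty$, an odd sigmoid attains the bound in (b).

The proof of (a) has three steps. High-frequency modulation turns smoothness on $J$ into many exact convolution equations on $J$. Arithmetic properties of $w$ then control the common zeros of their Fourier transforms. Finally, a count of zeros shows that $\rho*\mu$ vanishes.

Until the proof of (a) is complete, we assume its hypotheses and write $\lambda=1/w$.

**Factors of the mask.** Let $\mathcal R$ be the convolution ring of finitely supported complex measures on $\mathbb R$. Its units are the measures with one atom. The elements supported in a given finitely generated group form a ring of Laurent polynomials. The *mass* of $\nu$ is $\hat\nu(0)$, and $\nu^{[j]}$ denotes the image of $\nu$ under $x\mapsto\lambda^jx$.

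We merge equal shifts in (1) and drop zero terms. The mask $\alpha=\sum_la_l\delta_{-b_l/w}$ has mass $1$, and
$$\hat\mu(\xi)=\prod_{j\ge0}\hat\alpha(\lambda^j\xi).$$
Since $\mu$ has no atoms, $A\ge2$. After translating $\sigma$, the extreme atoms of $\alpha$ are $0$ and $\ell>0$.

A non-zero non-unit of $\mathcal R$ is *simple* if it is supported on a *line* $\mathbb Qv$. The factorization theorem of Ritt (1927) gives a finite product
$$\alpha=p_1*\dots*p_m,$$
where each $p_i$ is simple or irreducible in $\mathcal R$, and the simple ones lie on different lines. We normalize each $p_i$ to have mass $1$ and smallest atom $0$.

If $p_i$ is irreducible, put $q_i=p_i$. If it is simple, let $q_i$ be a multiple of $p_i$ on the same line, with mass $1$, smallest atom $0$, and the least possible number $A_i$ of atoms. Set $\tilde\alpha=q_1*\dots*q_m$. The following lemma is the usual distance argument for product codes.

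**Lemma 12.** If $p_1,\dots,p_e$ are simple and their lines are linearly independent over $\mathbb Q$, then $A_1\cdots A_e\le A$.

*Proof.* We show by induction on $e$ that any common multiple $\nu$ of $p_1,\dots,p_e$ with non-zero mass has at least $A_1\cdots A_e$ atoms. The case $e=0$ is clear.

Take a $\mathbb Q$-linear projection of $\mathbb R$ whose kernel is the line of $p_1$ and which fixes the other $e-1$ lines. The image of $\nu$ has non-zero mass and is a multiple of $p_2,\dots,p_e$. Hence at least $A_2\cdots A_e$ cosets of the kernel carry non-zero mass. The restriction of $\nu$ to each of them is a translate of a multiple of $p_1$ on its line, so it has at least $A_1$ atoms. ∎

**Twisting by characters.** Let $\Lambda$ be the group generated by the supports of $\rho$ and of all the $p_i$ and $q_i$. Put
$$\Gamma_n=\sum_{j=0}^{n-1}\lambda^j\Lambda,\qquad \Gamma=\bigcup_n\Gamma_n.$$
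Let $X$ be the compact group of characters of the discrete group $\Gamma$, with its Haar probability measure.

For $\theta\in X$ and $\nu$ supported in $\Gamma$, the *twist* $\theta\nu$ has weight $\theta(x)\nu(\{x\})$ at $x$. Since $\theta$ extends to the discrete group $\mathbb R$, twisting extends to an automorphism of $\mathcal R$ that preserves supports.

**Lemma 13.** If $\nu,\nu'\ne0$ are coprime in $\mathcal R$ and supported in $\Gamma$, then $\widehat{\theta\nu}$ and $\widehat{\theta\nu'}$ have no common complex zero, for almost every $\theta$.

*Proof.* Let $x_1,\dots,x_e$ be a basis of the group generated by the supports. The numbers $\theta_j=\theta(x_j)$ are independent and uniform on the circle. We prove the following by induction on $e$: finitely many non-zero Laurent polynomials without a common non-unit factor have, almost surely, no common zero on the curve $Z_j=\theta_je^{-ix_jz}$, $z\in\mathbb C$. The case $e=0$ is clear.

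By Gauss's lemma, the ideal that they generate contains a non-zero $R(Z_2,\dots,Z_e)$. Their coefficients as polynomials in $Z_1$ also have no common factor. By induction, for almost every $(\theta_2,\dots,\theta_e)$, these coefficients never vanish simultaneously on the curve.

Fix such a choice. On the curve, $R$ is a non-zero exponential sum, so it has countably many zeros $z$. At each of them, one of the polynomials is non-zero as a polynomial in $Z_1$, and so it vanishes for only finitely many $\theta_1$. Fubini's theorem completes the proof. ∎

Write $m_j(\theta,z)=\widehat{\theta\alpha^{[j]}}(z)$ and define
$$K_\varepsilon=\{\theta\in X:\ |m_j(\theta,0)|\ge\varepsilon\lambda^{j/2}\ \ \forall j\ge0\},\qquad K=\bigcup_{\varepsilon>0}K_\varepsilon.$$
Each $K_\varepsilon$ is closed. For $\theta\in K$, put
$$P_n(\theta,z)=\prod_{j\ge n}\frac{m_j(\theta,z)}{m_j(\theta,0)}.$$
On $K_\varepsilon$, the $j$-th quotient differs from $1$ by at most $C\varepsilon^{-1}\lambda^{j/2}|z|e^{\ell|\operatorname{Im}z|}$. Thus $P_n$ is continuous in $\theta\in K_\varepsilon$ and entire in $z$, and its zeros are those of its factors. Since $1+x\le e^{\sqrt x}$ for $x\geq0$, the partial products are bounded by $\exp(C_\varepsilon|z|^{1/2})$ for real $z$.

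Fix a Gevrey bump function $\psi\ge0$, supported in $[0,1]$, with integral $1$ and $\hat\psi(\xi)=O(e^{-|\xi|^{2/3}})$. For an integer $s\geq1$, let $\psi_s(t)=s\psi(st)$ and define $g^s_{n,\theta}$ by
$$\hat g^s_{n,\theta}=\hat\psi_s\,P_n(\theta,\cdot).$$
By dominated convergence, the functions defined by the partial products converge uniformly to $g^s_{n,\theta}$. Hence $g^s_{n,\theta}$ is continuous, has integral $1$, and is supported in $[0,\ell_n+1/s]$, where $\ell_n=\ell\lambda^n/(1-\lambda)$. It also depends continuously on $\theta\in K_\varepsilon$, in the uniform norm.

Let $\nu_0=\rho$ and $\nu_n=\rho*\alpha^{[0]}*\dots*\alpha^{[n-1]}$. Let $G$ be the set of $\theta\in K$ such that, for all $n$ and $s$,
$$(\theta\nu_n*g^s_{n,\theta})(t)=0\qquad\text{whenever }[t-1/s,t]\subset J.\tag{5}$$
Changing $n$ multiplies the left-hand side by a non-zero constant, so it suffices to check $n=0$. Each set $G\cap K_\varepsilon$ is closed.

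For the trivial character, the left-hand side is $\psi_s*\rho*\mu$. Therefore Theorem 11(a) follows once we prove that $1\in G$.

**Lemma 14.** The set $G$ has full measure. If $\lambda$ is an algebraic integer, then $1\in G$.

*Proof.* Let $y:\Gamma\to\mathbb R$ be additive. The function $\tau\mapsto m_j(e^{i\tau y},0)$ is an exponential sum with at most $A$ terms and value $1$ at $0$. Applying (3) and summing over $j$, with $\gamma=1/(A-1)$, we obtain
$$\big|\{\tau\in[0,1]:\ e^{i\tau y}\notin K_\varepsilon\}\big|\le C\varepsilon^\gamma,\tag{6}$$
uniformly in $y$.

In particular, the characters $e_\xi(x)=e^{-i\xi x}$ lie outside $K_\varepsilon$ for a proportion at most $C\varepsilon^\gamma$ of the $\xi\in[0,T]$. They are equidistributed in $X$ as $T\to\infty$, by Weyl's criterion. Hence the open set $X\setminus K_\varepsilon$ has measure at most $C\varepsilon^\gamma$.

Fix $s$ and $t$ as in (5). Let $F(\theta)$ be the left-hand side of (5) for $n=0$, with $F=0$ outside $K$. When $e_\xi\in K$, we have $P_0(e_\xi,z)=\hat\mu(\xi+z)/\hat\mu(\xi)$, so
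$$F(e_\xi)=\frac1{\hat\mu(\xi)}\int\psi_s(t-x)e^{-i\xi x}\,d(\rho*\mu)(x).$$
The integral decays faster than every power of $\xi$, because $\rho*\mu$ is smooth on $J$.

Next we bound the denominator. By (3), the mean of $\log^+(1/|\hat\alpha(\lambda^j\xi)|)$ over $[0,T]$ is bounded uniformly in $j$ and $T$. It is $O(\lambda^jT)$ when $\lambda^jT$ is small. Summing over $j$, the mean of $\log(1/|\hat\mu|)$ is $O(\log T)$. Hence, for each $M$, we have $|\hat\mu|\ge T^{-M}$ outside a proportion $O(1/M)$ of $[0,T]$. It follows that
$$\frac1T\int_0^T\min\{1,|F(e_\xi)|\}\,d\xi\to0.$$

Extend $\min\{1,|F|\}$ from $K_\varepsilon$ to a continuous function $X\to[0,1]$. Equidistribution gives $\int_{K_\varepsilon}\min\{1,|F|\}\le C\varepsilon^\gamma$. Letting $\varepsilon\to0$, we get $F=0$ almost everywhere. Countably many pairs $(s,t)$ suffice, so $G$ has full measure.

If $\lambda$ is an algebraic integer, then $\Gamma$ is finitely generated and $X$ is a torus. Fix $\varepsilon$ with $C\varepsilon^\gamma<1$. By (6) and polar coordinates in $y$, every neighbourhood of $1$ meets $K_\varepsilon$ in positive measure. It therefore meets the closed set $G\cap K_\varepsilon$, and so $1\in G$. ∎

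For the other values of $\lambda$, we vary $\theta$ outside $\Gamma_n$. Let $\omega$ be Haar distributed in the group $X_n$ of characters that are trivial on $\Gamma_n$, and put
$$\pi_{n,k}=\sup_{\theta\in X,\ z\in\mathbb C}\ \Pr\big[m_k(\theta\omega,z)=0\big].$$

**Lemma 15.**

(a) If $\lambda$ is not an algebraic integer, then $\pi_{n,k}\to0$ as $k\to\infty$, for each $n\geq1$.

(b) If $w^r=\kappa/\kappa'$ and $n$ is a positive multiple of $r$, then $\sum_{k\ge n+rS}\pi_{n,k}\le C\kappa^{-S}$ for all integers $S\ge0$, with $C$ independent of $n$ and $S$.

*Proof.* (a) Let $0\ne v\in\Lambda$. Only finitely many of the numbers $\lambda^kv$ lie in $\Gamma_n$. Otherwise, since $\Gamma_n$ is finitely generated, one of them would be an integer combination of earlier ones, and $\lambda$ would be an algebraic integer.

Thus $\mathbb E\,\omega(\lambda^kv)=0$ for large $k$. Consequently, the character $x\mapsto\omega(\lambda^kx)$ converges in law to Haar measure on the torus dual to $\Lambda$.

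Now $m_k(\theta\omega,z)$ is the value at this character of a non-zero trigonometric polynomial with frequencies in $\operatorname{supp}\alpha$. If (a) failed, we could normalize these polynomials and extract a uniform limit $f\neq0$ such that the sets $\{|f|\le\eta\}$ have measure bounded below as $\eta\to0$. This is impossible, since the zero set of $f$ is null.

(b) Write $n=rn_0$ and $k=rk_0+j$, with $k_0\ge n_0$ and $0\le j<r$. Since $\kappa$ and $\kappa'$ are coprime, $\Gamma_n=\kappa^{1-n_0}\Gamma_r$. For the same reason, on a basis of $\Gamma_r$, the values of $x\mapsto\omega((\kappa'/\kappa)^{k_0}x)$ are independent and uniform among the $\kappa^{k_0-n_0+1}$-th roots of unity.

The number $m_k(\theta\omega,z)$ is a non-zero Laurent polynomial in these values, with the same exponents as $\alpha^{[j]}$. By the Schwartz–Zippel lemma, it vanishes with probability $O(\kappa^{n_0-k_0})$. Summing over $k$ gives (b). ∎

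The next lemma is where the hypothesis $A<\kappa(w)$ is used. We write $\operatorname{ord}_z$ for the order of vanishing at $z$.

**Lemma 16.** Suppose that $\lambda$ is not an algebraic integer. There is an integer $E\geq1$ such that, for arbitrarily large $n$, some $N>n$ and $\theta\in G$ have the following property. Put
$$\beta=\big(\tilde\alpha^{[n]}*\dots*\tilde\alpha^{[N-1]}\big)^{*E}.$$
For each $z\in\mathbb C$, there is $\theta'\in G$, equal to $\theta$ on $\Gamma_n$, with
$$\operatorname{ord}_zP_n(\theta',\cdot)\le\operatorname{ord}_z\widehat{\theta\beta}.\tag{7}$$

*Proof.* Call two factors $p_i^{[j]}$ and $p_{i'}^{[k]}$ *related* if both are simple on the same line, or both are irreducible and their supports have the same diameter.

Unrelated factors are coprime, and remain so after either one is twisted. Indeed, a divisor of a simple element is supported on a translate of its line, because Newton polytopes add under convolution. A simple element is never irreducible, because it factors into binomials and each binomial is a difference of squares. Finally, two irreducible elements that are not coprime differ by a unit.

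There is an integer $D$ such that related factors satisfy $|j-k|\le D$, unless they are simple and $\kappa(w)<\infty$. This holds because, outside that exception, each pair $(i,i')$ allows at most one value of $j-k$.

We choose the parameters as follows.

- If $\kappa(w)=\infty$, take $E=1$ and any $n\geq1$. By Lemma 15(a), choose $N>n$ with $\pi_{n,k}<1/(2D+1)$ for all $k\ge N-D$.
- If $w^r=\kappa/\kappa'$, take $n$ divisible by $r$, $N=n+rS$ and $E=rSA$. By Lemma 15(b) and $A<\kappa$, a large $S$ independent of $n$ gives the same bound on $\pi_{n,k}$, and also
$$\sum_{k\ge N}\pi_{n,k}<A^{-S}.\tag{8}$$

By Lemmas 13 and 14 and Fubini's theorem, we can choose $\theta\in G$ so that almost every $\omega\in X_n$ has two properties. First, $\theta\omega\in G$. Second, $\widehat{\theta p}$ and $\widehat{\theta\omega p'}$ have no common zero whenever the factors $p$ and $p'$ are unrelated.

Fix $z$. If $P_N(\theta,z)\ne0$, then $\theta'=\theta$ satisfies (7), because $\alpha$ divides $\tilde\alpha$. Otherwise $\widehat{\theta p}(z)=0$ for some $p=p_i^{[j]}$ with $j\ge N$. Almost surely, only factors related to $p$ can then make $P_n(\theta\omega,z)$ vanish. It suffices to show that $\theta'=\theta\omega$ satisfies (7) with positive probability.

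*Case 1: $p$ is irreducible, or $\kappa(w)=\infty$.* Only the indices with $|k-j|\le D$ matter, and their probabilities $\pi_{n,k}$ sum to less than $1$. Thus $P_n(\theta\omega,z)\ne0$ with positive probability.

*Case 2: $p$ is simple, $\kappa(w)<\infty$ and $\widehat{\theta\beta}(z)=0$.* The right-hand side of (7) is at least $E$. By (8), with positive probability no $m_k(\theta\omega,z)$ with $k\ge N$ vanishes. Each of the other $rS$ functions $m_k$ has $A$ terms, so its zeros have order less than $A$. This gives (7).

*Case 3: $p$ is simple, $\kappa(w)<\infty$ and $\widehat{\theta\beta}(z)\ne0$.* The numbers $1,w,\dots,w^{r-1}$ are linearly independent over $\mathbb Q$. Indeed, a monic rational factor of $x^r-w^r$ of degree $0<e<r$ would have a constant term of modulus $w^e$, against the minimality of $r$.

Let $q$ be the convolution of those $q_{i'}^{[k]}$, $n\le k<N$, for which $p_{i'}^{[k]}$ is related to $p$. If $L$ is the line of $p$, such a $p_{i'}$ lies on $w^kL$, so there is at most one for each $k$. For $r$ consecutive values of $k$, these lines are independent. Lemma 12 shows that $q$ has at most $A^S$ atoms.

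Consequently, $f(\omega)=\widehat{\theta\omega q}(z)$ is a combination of at most $A^S$ characters of $X_n$. Moreover $f(1)\ne0$, because $q$ divides $\beta$. As in the uncertainty principle of Donoho and Stark (1989), Parseval's identity and the Cauchy–Schwarz inequality give
$$\Pr[f\ne0]\ge\frac{\|f\|_2^2}{\|f\|_\infty^2}\ge A^{-S}.$$
Together with (8), this shows that $P_n(\theta\omega,z)\ne0$ with positive probability. ∎

The last step adapts the Carleman transform of mean-periodic functions (Kahane, 1959) to a bounded interval.

*Proof of Theorem 11.* (a) By Lemma 14, we may assume that $\lambda$ is not an algebraic integer. Take $n$, $\theta$ and $\beta$ from Lemma 16, and put $u=\theta\nu_n$ and $v=\theta\beta$. Choose $R=C\lambda^n$, with $C$ independent of $n$, so that $R\ge2\ell_n$ and $\operatorname{supp}\beta\subset[0,R]$.

We claim that $u*v$ has no atom $x$ with $[x-2R,x+3R]\subset J$. Suppose that it has one. Denote restriction to $[x,\infty)$ and to $(-\infty,x)$ by the superscripts $+$ and $-$. Choose $\delta>0$ with $\operatorname{supp}(u*v)^-\subset(-\infty,x-\delta]$, and fix $s$ with $1/s<\min\{\delta,\ell_n\}$.

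Let $\theta'\in G$ agree with $\theta$ on $\Gamma_n$, so that $\theta'\nu_n=u$. The function $g_{\theta'}=g^s_{n,\theta'}$ is supported in $[0,R]$, and (5) gives
$$u*g_{\theta'}=0\quad\text{on }[x-R,x+3R].\tag{9}$$
Let $h_{\theta'}$ equal $u^+*g_{\theta'}$ on $(-\infty,x+3R]$ and $0$ elsewhere. By (9), it is supported in $[x,x+R]$.

The functions $h_\theta*g_{\theta'}$ and $h_{\theta'}*g_\theta$ are supported in $[x,x+2R]$, where both equal $u^+*g_\theta*g_{\theta'}$. Taking Fourier transforms and cancelling $\hat\psi_s$ gives
$$\frac{\hat h_\theta}{P_n(\theta,\cdot)}=\frac{\hat h_{\theta'}}{P_n(\theta',\cdot)}.$$
By (7), the function $\hat v\,\hat h_\theta/P_n(\theta,\cdot)$ is entire.

Now put
$$H=v*h_\theta+(u^-*v)^+*g_\theta.$$
Then $\hat H/P_n(\theta,\cdot)$ is also entire. The function $H$ is supported in $[x,x+2R]$, and on that interval (9) gives
$$H=(u*v)^+*g_\theta=-(u*v)^-*g_\theta.$$
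The first expression shows that $H\ne0$: near $x+\min\operatorname{supp}g_\theta$, only the atom at $x$ contributes. The second shows that $H$ is supported in an interval of length $\ell'=\ell_n+1/s-\delta<\ell_n$.

Let $Z(T)$ count the zeros of $\hat H$ in $|z|\le T$, with multiplicity. Jensen's formula gives
$$\liminf_{T\to\infty} Z(T)/T\le\ell'/\pi.$$
However, an exponential sum with real frequencies whose extremes differ by $a$ has $aT/\pi+O(1)$ zeros in this disc (Langer, 1931). Since $\hat H$ is divisible by every finite product of the $m_j(\theta,\cdot)$ with distinct $j\ge n$, we obtain
$$\liminf_{T\to\infty} Z(T)/T\ge\sum_{j\ge n}\lambda^j\ell/\pi=\ell_n/\pi.$$
This contradiction proves the claim.

Twisting preserves supports, so $\nu_n*\beta$ vanishes on any given compact subset of $J$ once $n$ is large. As $n\to\infty$, the transforms $\hat\nu_n\hat\beta$ converge pointwise to $\hat\rho\hat\mu$. They are bounded by $C\exp(C|\xi|^{1/2})$, since $E$ is fixed and $\tilde\alpha$ has mass $1$. Hence $\psi_s*\nu_n*\beta\to\psi_s*\rho*\mu$ uniformly for every $s$, and $1\in G$.

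(b) Differentiating (2) gives a finitely supported $\rho$ such that $\rho*\mu$ has density $1$ on $I$. By (a), $A\ge\kappa(w)$.

(c) Let $\mu$ be the law of $\sum_{j\ge1}w^{-j}Y_j$, where the $Y_j$ are independent and uniform on the points $l-\frac{\kappa-1}2$, $0\le l<\kappa$. The characteristic function of $Y_j$ vanishes at $2\pi k/\kappa$ for every integer $k$ not divisible by $\kappa$.

Write a non-zero integer as $\kappa^ek$ with $\kappa\nmid k$. Then
$$w^{-r(e+1)}\kappa^ek=(\kappa')^{e+1}k/\kappa,$$
and the numerator on the right is not divisible by $\kappa$. Therefore $\hat\mu$ vanishes on $2\pi\mathbb Z\setminus\{0\}$. Thus $\mu$ is uniform modulo $1$, and it has a compactly supported density whose integer translates sum to $1$.

The odd sigmoid $\sigma(t)=\mu((-\infty,t])-\frac12$ is $w$-refinable with $\kappa$ terms. For large $B$, the odd function $\sum_{l=0}^{B-1}\sigma(t+\frac{B-1}2-l)$ has derivative $1$ near $0$, so it equals $t$ there. ∎

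*Proof of Theorem 10.* (a) By Theorem 3, $\mu$ is a rescaled Bernoulli convolution with some parameter $\lambda$. Theorem 11(b) gives $\kappa(1/\lambda)\le2$, that is, $\lambda=2^{-1/r}$.

As observed by Wintner (1935), grouping the terms of $\sum\pm\lambda^j$ by the residue of $j$ modulo $r$ identifies this measure with (4), up to scale. Conversely, (4) is such a Bernoulli convolution, and its integer translates sum to $1$ because it has the factor $U_1$.

(b) A counterexample would have the form (4), and $\sigma\in C^2$ forces $r\ge3$.

For $h_1>\dots>h_r>0$, the density $f=U_{h_1}*\dots*U_{h_r}$ is even and log-concave. Hence it is strictly decreasing at the points $t>0$ where $0<f(t)<\max f$. We show by induction that the interval where $f$ is maximal has length
$$\max\{0,\ h_1-h_2-\dots-h_r\}.$$
This is clear for $r=1$. For $r>1$, put $g=U_{h_2}*\dots*U_{h_r}$, so that $h_1f(t)=\int_{t-h_1/2}^{t+h_1/2}g$. The formula is immediate if $h_2+\dots+h_r\le h_1$. Otherwise the induction hypothesis gives $0<g(h_1/2)<\max g$, and
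$$h_1f'(t)=g(h_1/2+t)-g(h_1/2-t)<0$$
for small $t>0$, as required.

For $r\ge3$ we have $\lambda+\lambda^2>1$. Thus the density (4) is not a positive constant on any interval.

(c) Always $A\ge2$ and $B\ge1$. The sigmoid (4) with $r=2$ has order $2$ and a linear piece, so $(A,B)=(2,1)$ is attained for $d\le2$. For $d\ge3$, part (b) excludes $(2,1)$, and Theorem 8 attains $(3,1)$. ∎

**Remark 17.** Theorem 10(b) does not extend to rectifier-shaped activation functions. Let $\mu$ be the Bernoulli convolution with $\lambda=2^{-1/r}$, and put $\varrho(t)=\int\max\{t-x,0\}\,d\mu(x)$. This function is $C^r$, equals $t$ for large $t$, and satisfies
$$\varrho(t)=\tfrac\lambda2\,\varrho\!\left(\tfrac{t-1}\lambda\right)+\tfrac\lambda2\,\varrho\!\left(\tfrac{t+1}\lambda\right).$$

## 4. Conclusions

The number of neurons needed to grow a network exactly does not have to increase with the smoothness of its activation function. Three neurons per splitting and one per inserted coordinate suffice at every finite order, and this total is optimal among odd sigmoids of class $C^2$. When all the new neurons have slope $w$, the least splitting size compatible with summing the identity is $\kappa(w)$.

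Some questions remain. We do not know whether Theorem 10(b) holds for sigmoids that are not odd, or whether Theorem 11(b) holds when the neurons in (2) may have different slopes. The functions $\sigma_{d,w}$ have $2^d$ knots, against $d+1$ for the B-spline activation functions, and it would be useful to know whether constant cost is possible with polynomially many knots. The effect of these constructions on training has not been studied here.
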